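# Support Recovery of Greedy Block Coordinate Descent: Source Correlation, Dynamic Range, and Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how source correlation and dynamic range affect the restricted isometry constant (RIC) that greedy block coordinate descent (GBCD) needs in order to select the whole support before any wrong index. Let the measurement matrix have unit-norm columns. Let the signal have $K$ nonzero rows, whose norms differ by a factor of at most $R$ and whose correlation matrix has norm at most $\rho$. Suppose that the regularization parameter and the total perturbation are small relative to the weakest row. With the full step, an RIC at most a constant times
$$\min\{K,\ \rho R^2,\ \rho+\sqrt\rho\,R\log_2(2K)\}^{-1/2}$$
is sufficient. A counterexample shows that this order is optimal whenever $1+K^{-1/2}\le\rho\le K$. For orthogonal rows, no perturbation, and sufficiently small regularization, the best bound valid for all $K$ lies between $1/(R+1)$ and $1/R$. With the half step, an RIC at most a constant times $[(\sqrt\rho+\log_2(2K))\log_2(2R)]^{-1}$ is sufficient.

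## 1. Introduction

GBCD was introduced in [1] to estimate directions of arrival from multiple measurement vectors. Under total perturbations, it receives
$$\hat Y=AX+V\in\mathbb R^{m\times L},\qquad \hat A=A+E\in\mathbb R^{m\times N},\tag{1}$$
where $V$ is the measurement noise, $E$ is the system perturbation, and $X$ has $K<N$ nonzero rows, indexed by $\Gamma$. Thus $\hat Y=\hat AX+W$ with $W=V-EX$. Throughout, the columns of $\hat A$ have unit norm.

The RIC $\hat\delta_{K+1}$ is the smallest $\delta$ such that
$$(1-\delta)\|u\|^2\le\|\hat Au\|^2\le(1+\delta)\|u\|^2\tag{2}$$
for all $(K+1)$-sparse $u$. The RIC analysis of GBCD was developed in [2, 3]. Using the near orthogonality property of Chang and Wu [5], Li [4] obtained the condition $\hat\delta_{K+1}<(\sqrt{4K+1}-1)/(2K)$ and gave a counterexample near $1/\sqrt{K+1}$. The latter value is the sharp threshold for block orthogonal matching pursuit [6].

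In the counterexample of [4], all sources carry the same waveform. The experiments of [4], however, use uncorrelated sources. *Does GBCD still need an RIC of order $K^{-1/2}$ when the sources are weakly correlated?*

Related questions have been studied for other methods. Full row rank alone does not improve the worst case of matching pursuit methods [7], although it helps rank-aware methods [8]. For random sources, thresholding, simultaneous orthogonal matching pursuit, and $\ell_{2,1}$ minimization have average-case guarantees beyond the square-root barrier [9, 10]. Those for thresholding depend on the dynamic range. These results do not cover GBCD, which updates one row at a time and leaves an error in each row it has visited. These errors can be correlated even when the sources are not. The screening analysis of greedy coordinate descent in [11] bounds the size of the working set, which is a different question.

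Let $x^i$ be the $i$th row of $X$, let $t_i=\|x^i\|$, and let $t_0=\min_{i\in\Gamma}t_i$. Let $S$ have rows $x^i/t_i$, $i\in\Gamma$. For $R\ge1$ and $1\le\rho\le K$, we write $X\in\mathcal X(K,R,\rho)$ if
$$\max_{i\in\Gamma}t_i\le Rt_0,\qquad \|SS'\|\le\rho .\tag{3}$$
Orthogonal rows correspond to $\rho=1$, while $\rho=K$ imposes no restriction. Put
$$\Lambda=\log_2(2K),\qquad \kappa=\min\{K,\ \rho R^2,\ \rho+\sqrt\rho\,R\Lambda\}.\tag{4}$$

In this paper, we show that $\kappa$ plays the role of the sparsity. Suppose that the regularization parameter and $\|W\|$ sum to at most $t_0/100$. With the full step, an RIC of order $\kappa^{-1/2}$ is sufficient (Theorem 6), and this order is necessary if $\rho\ge1+K^{-1/2}$ (Theorem 9). For $\rho=2$, the threshold therefore has three regimes.

| Dynamic range | Order of the RIC threshold |
|---|---|
| $1\le R\le\Lambda$ | $1/R$ |
| $\Lambda\le R\le K/\Lambda$ | $1/\sqrt{R\log K}$ |
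| $R\ge K/\Lambda$ | $1/\sqrt K$ |

The step size plays no role in the condition of [4], but it matters here. For $\rho=2$ and $R=K$, the full step needs an RIC of order $K^{-1/2}$, whereas order $(\log K)^{-2}$ suffices for the half step (Theorem 7).

The factor $\Lambda$ comes from triangular truncation [12]. Its role in the convergence rate of cyclic Gauss–Seidel iterations is due to Oswald [13]; see also [14]. We borrow that idea. The additional work is to handle repeated selections and soft thresholding, and to force the greedy rule to follow a bad order.

We end with some notation. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_{2,\infty}$ is the largest row norm. A prime denotes transposition. The columns of $\hat A$ are $a_j$, and $P_T$ is the orthogonal projector onto the span of $\{a_j:j\in T\}$. We set $\omega=\|W\|$ and $c=1/100$. In Sections 2 and 3, $\delta=\hat\delta_{K+1}<1$.

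## 2. Problem Formulation

GBCD is applied to the objective
$$\tfrac12\|\hat Y-\hat A\tilde X\|_F^2+\lambda\sum_j\|\tilde x^j\|,\qquad\lambda\ge0.\tag{5}$$
Let $\operatorname{soft}_\mu(p)=(1-\mu/\|p\|)_+\,p$, with $\operatorname{soft}_\mu(0)=0$. This map is nonexpansive, multiplies $p$ by some $\theta\in[0,1]$, and moves $p$ by at most $\mu$.

**Algorithm 1 (GBCD [1]).** Fix a step size $\beta>0$ and set $X(0)=0$. At time $n=0,1,\dots$:

1. For each $j$, compute $\tilde x^j=\operatorname{soft}_{\lambda\beta}\big(x^j(n)+\beta a_j'(\hat Y-\hat AX(n))\big)$ and $d_j(n)=\|\tilde x^j-x^j(n)\|$.
2. Select an index $j$ maximizing $d_j(n)$.
3. Replace row $j$ by $\tilde x^j$ to obtain $X(n+1)$.

The full step $\beta=1$ minimizes (5) exactly over the selected row.

We say that GBCD *recovers* $\Gamma$ if it reaches an iterate with support $\Gamma$ having selected only indices in $\Gamma$. One may then stop as soon as $K$ rows are nonzero; later iterations are not considered. We say that GBCD *fails* if it selects an index outside $\Gamma$ before it has selected all of $\Gamma$. Both statements are meant for every way of breaking ties.

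Let $H=\hat A'\hat A-I$, with rows $h^j$. Its diagonal is zero, and its principal submatrices of order $K+1$ have norm at most $\delta$. Define the error $Z(n)=X-X(n)$, with rows $z^j(n)$, and the *leakage*
$$f^j(n)=h^jZ(n)+a_j'W .$$
Then $a_j'(\hat Y-\hat AX(n))=z^j(n)+f^j(n)$, so that
$$\tilde x^j=\operatorname{soft}_{\lambda\beta}\big((1-\beta)x^j(n)+\beta(x^j+f^j(n))\big),\tag{6}$$
$$\|\tilde x^j-x^j(n)-\beta z^j(n)\|\le\beta\,(\|f^j(n)\|+\lambda).\tag{7}$$
If $X(n)$ is supported in $\Gamma$, then for every $j$,
$$\|f^j(n)\|\le\delta\|Z(n)\|+\omega .\tag{8}$$
If $\beta=1$ and $j$ was last selected at time $p<n$, then (6) gives
$$d_j(n)\le\|f^j(n)-f^j(p)\| .\tag{9}$$
Finally, (3) implies that for any scalars $\alpha_i$,
$$\|\operatorname{diag}(\alpha_i)X\|\le\sqrt\rho\,\max_{i\in\Gamma}|\alpha_i|t_i.\tag{10}$$

**Lemma 1** (near orthogonality property, see [5]). *If $u$ and $v$ have disjoint supports of total size at most $K+1$, then $|\langle\hat Au,\hat Av\rangle|\le\delta\|\hat Au\|\|\hat Av\|$. In particular, $\|P_Ta_j\|\le\delta$ for $T\subseteq\Gamma$ and $j\notin T$.*

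**Lemma 2** (see [12, 13]). *Let $B$ have at most $K$ columns, arranged in some order. In each row, keep an initial segment and set the other entries to zero. The resulting matrix has norm at most $\Lambda\|B\|$.*

*Proof.* Use the binary expansion of its length to split each segment into dyadic intervals, with at most one of each length $2^r\le K$. For fixed $r$, group the rows according to the interval they use. This gives submatrices of $B$ with disjoint rows and disjoint columns, whose sum has norm at most $\|B\|$. There are at most $\Lambda$ values of $r$. □

The next lemma bounds leakages that are read at different times.

**Lemma 3.** *Suppose that all selections before time $n_1$ lie in $\Gamma$, and let $n_0\le n_1$. Let the $k$th row of $D_r$ be the increment of row $k$ at its $r$th selection in $[n_0,n_1)$, or zero if there is none. For $T\subseteq\Gamma$ and any times $p_i\in[n_0,n_1]$, the matrix $F$ with rows $f^i(p_i)$, $i\in T$, satisfies*
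$$\|F\|\le\delta\|Z(n_0)\|+\delta\Lambda\sum_r\|D_r\|+2\omega .\tag{11}$$

*Proof.* We have
$$f^i(p_i)=h^iZ(n_0)+a_i'W-\sum_r\sum_kH_{ik}D_r^k,$$
where the inner sum runs over those $k$ whose $r$th selection precedes $p_i$. For fixed $r$, order the columns by the time of that selection and apply Lemma 2. The perturbation term has norm at most $\sqrt{1+\delta}\,\omega$. □

**Lemma 4.** *Let $\beta=1$. Suppose that the first $n$ selections are distinct and form a set $T$. Then for every $v\in\mathbb R^L$,*
$$\|(\hat Y-\hat AX(n))v\|\le\|\hat Yv\|,\qquad\|X(n)v\|\le\|P_T\hat Yv\|.\tag{12}$$

*Proof.* Let $r$ be the current residual multiplied by $v$. Selecting a new index $i$ sets the $i$th entry of $X(\cdot)v$ to $\theta a_i'r$, with $\theta\in[0,1]$. It lowers $\|r\|^2$ by $(2\theta-\theta^2)(a_i'r)^2\ge(\theta a_i'r)^2$. Summation gives
$$\|X(n)v\|^2+\|(\hat Y-\hat AX(n))v\|^2\le\|\hat Yv\|^2.$$
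The component $(I-P_T)r$ never changes, which yields the second inequality in (12). □

## 3. RIP Based Recovery Conditions

We begin with conditions under which no row is selected twice.

**Theorem 5.** *Let $\beta=1$ and $\xi=\delta\sqrt{1+\delta}\,\|X\|$. GBCD recovers $\Gamma$ in exactly $K$ iterations if either*

*(a) $3\xi+\lambda+5\omega<t_0$, or*

*(b) the rows of $X$ are mutually orthogonal and $\xi+\lambda+5\omega<(1-\delta^2)t_0$.*

*Proof.* Suppose that the first $n<K$ selections are distinct and form $T\subset\Gamma$. Note that $\delta\|\hat Y\|\le\xi+\omega$.

For $j\notin\Gamma$, Lemmas 1 and 4 give
$$d_j(n)\le\delta\|\hat AZ(n)\|+\omega\le\delta(\|\hat Y\|+\omega)+\omega\le\xi+3\omega .$$

Let $i\in T$ have been selected at time $p$. The matrix $X(n)-X(p)$ arises from $X(n)$ by setting some rows to zero. Hence (9) and (12) give $d_i(n)\le\delta\|X(n)\|\le\xi+\omega$.

Now let $i\in\Gamma\setminus T$. Then $\|f^i(n)\|\le\delta\|X\|+\delta\|X(n)\|+\omega\le2\xi+2\omega$. Under (a), it follows that
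$$d_i(n)\ge t_0-2\xi-2\omega-\lambda>\xi+3\omega.$$
Under (b), take $v=(x^i)'/t_i$, so that $\hat Yv=t_ia_i+Wv$. Lemmas 1 and 4 give $\|X(n)v\|\le\delta t_i+\omega$. Therefore
$$d_i(n)\ge t_i+a_i'Wv-h^iX(n)v-\lambda\ge(1-\delta^2)t_0-2\omega-\lambda>\xi+3\omega .$$

In both cases the next selection lies in $\Gamma\setminus T$, and the selected row becomes nonzero. □

**Theorem 6.** *Let $\beta=1$ and $X\in\mathcal X(K,R,\rho)$. If*
$$\hat\delta_{K+1}\le\frac{c}{\sqrt\kappa},\qquad\lambda+\omega\le c\,t_0,\tag{13}$$
*then GBCD recovers $\Gamma$.*

*Proof.* Scale so that $t_0=1$, and put $\eta=\delta\sqrt\rho$ and $\gamma=\delta\Lambda$.

*Case 1: $\delta\sqrt K\le c$.* Suppose that the support of $X(n)$ is a proper subset of $\Gamma$. Then $\tau=\|Z(n)\|_{2,\infty}\ge1$, and (8) gives $\|f^j(n)\|+\lambda\le2c\tau$ for every $j$. By (7), some index in $\Gamma$ has $d_i(n)\ge(1-2c)\tau$, while all indices outside $\Gamma$ have $d_j(n)\le2c\tau$. So the selection is correct. Since (5) is 1-strongly convex in each row, it decreases by at least $(1-2c)^2/2$. This can happen only finitely often.

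*Case 2: $\eta R\le c$.* Then $\xi\le\sqrt2\,c$ by (10), and Theorem 5(a) applies.

*Case 3: neither of these holds.* By (13), $\eta\le c$ and $\gamma\eta R\le c^2$. Since $\eta R>c$, we also have $0<\gamma\le c$.

Consider the times $n$ at which some index of $\Gamma$ has not yet been selected. Let $u_n\in[1,R]$ be the largest $t_i$ among these indices; it is nonincreasing in $n$. We prove by induction that all selections before time $n$ lie in $\Gamma$ and that
$$\|f^j(n)\|\le\eta u_n+2c\quad\text{for all }j.\tag{14}$$
For $n=0$, this follows from (8) and (10). Assume it at all times $p<n$.

At such a time, $\|f^j(p)\|\le0.03u_p$ for all $j$. The largest unselected row has step at least $0.96u_p$, whereas an index outside $\Gamma$ has step at most $0.03u_p$. Thus the selection is correct and its step is at least $0.96u_p$.

We first count repeated selections. If $p'<p<n$ are consecutive selection times of the same index, then (9) and (14) give $0.96u_p\le\eta(u_p+u_{p'})+0.04$. Hence $u_p\le2\eta u_{p'}$. Let $J$ be the largest number of selections of one index before time $n$. If $J\ge2$, then
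$$1\le(2\eta)^{J-1}R\le2^{2-J}\cdot2c^2/\gamma,$$
so $J\le2^{J-1}\le4c^2/\gamma$. Whether or not $J\ge2$, we obtain
$$\gamma J\le c.\tag{15}$$

Next we bound the errors left in the selected rows. If $i$ is first selected at time $p_1$, then $0.96u_{p_1}\le t_i+0.03u_{p_1}$. Hence $\|f^i(p)\|\le t_i/2$ for $p_1\le p<n$. By (6), every selection of $i$ at such a time produces a nonzero row, and
$$z^i(p+1)=(1-\theta)x^i-\theta f^i(p),\qquad(1-\theta)t_i\le2\lambda.\tag{16}$$

Let $\Phi$ be the largest norm of a matrix with rows $f^i(p_i)$, $i\in\Gamma$, over all choices of times $p_i<n$. Set $\Psi=\Phi+2\lambda\sqrt\rho$. By (10) and (16), any matrix whose rows are errors of distinct indices, each taken just after one of its selections, has norm at most $\Psi$.

In Lemma 3 with $n_0=0$ and $n_1=n$, we therefore have $\|D_1\|\le\|X\|+\Psi$ and $\|D_r\|\le2\Psi$ for $2\le r\le J$. Using $\delta\le\gamma$ and (15), we get
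$$\Phi\le2\gamma\sqrt\rho\,R+2c\Psi+2\omega .$$
Add $2\lambda\sqrt\rho$ and multiply by $\delta$. This gives
$$(1-2c)\,\delta\Psi\le2\gamma\eta R+2\eta\lambda+2\delta\omega\le4c^2,$$
and so $\delta\Psi\le c$.

The unselected rows of $Z(n)$ form a matrix of norm at most $\sqrt\rho\,u_n$, and the selected rows form one of norm at most $\Psi$. Now (8) proves (14) at time $n$.

By (15), the number of iterations before all of $\Gamma$ has been selected is finite. Every selected row is nonzero, so $\Gamma$ is recovered. □

A full step removes the source's own contribution to the error and leaves mainly leakage, which may be aligned across rows. A half step retains enough of that contribution to keep the correct rows ahead of the wrong ones.

**Theorem 7.** *Let $\beta=1/2$, $X\in\mathcal X(K,R,\rho)$, and $\Lambda_R=\log_2(2R)$. If*
$$\hat\delta_{K+1}\le\frac{c}{(\sqrt\rho+\Lambda)\Lambda_R},\qquad\lambda+\omega\le c\,t_0,\tag{17}$$
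*then GBCD recovers $\Gamma$ in at most $2K\Lambda_R$ iterations.*

*Proof.* Let $t_0=1$ and $\tau_n=\|Z(n)\|_{2,\infty}$. Consider the times $n$ at which some index of $\Gamma$ has not yet been selected, so that $\tau_n\ge1$. We prove by induction that all selections before time $n$ lie in $\Gamma$ and that
$$\|Z(n)\|\le3\sqrt\rho\,\tau_n .\tag{18}$$
For $n=0$, this follows from (10). Assume it at all times $p<n$. By (8) and (17),
$$\|f^j(p)\|+\lambda\le\mu_p\tau_p,\qquad\mu_p:=\frac{3c}{\Lambda_R}+\frac c{\tau_p}\le0.04 .$$
By (7), the index $i$ selected at time $p$ satisfies
$$\|z^i(p)\|\ge0.92\,\tau_p,\qquad\|z^i(p+1)-\tfrac12z^i(p)\|\le\tfrac12\mu_p\tau_p.\tag{19}$$
Thus $i\in\Gamma$ and $\|z^i(p+1)\|\le0.52\tau_p<\|z^i(p)\|$. In particular, $\tau_p$ is nonincreasing. Also, a row that has been selected has error less than $t_i$ and is therefore nonzero.

Put $q_k=(2/3)^kR$ for $k\ge0$. Let *stage $k$* consist of the times $p<n$ with $q_{k+1}<\tau_p\le q_k$. Since $0.52<0.92\cdot\frac23$, an index is selected at most once in each stage. A nonempty stage has $q_k\ge1$. Hence there are at most $2\Lambda_R$ nonempty stages, and $\sum_k1/q_k\le3$ over them. Summing over the selection times of any one index, we find
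$$\sum_p\mu_p\le6c+4.5c<0.11.\tag{20}$$

By (19), each selection multiplies $\|z^i\|$ by at least $\frac12(1-\mu_p/0.92)$. Suppose that $i$ is selected at time $p$, and that it is selected $r$ times in total in $[p,n)$. Then (19) and (20) give
$$\tau_n\ge\|z^i(n)\|\ge2^{-r}\cdot0.88\cdot0.92\,\tau_p\ge0.8\cdot2^{-r}\tau_p.\tag{21}$$

By (6), a selection has the form $x^i(p+1)=\frac\theta2\big(x^i(p)+x^i+f^i(p)\big)$ with $\theta\in[0,1]$. Iterating, we obtain scalars $\alpha_i$ and $\nu_p$ such that
$$z^i(n)=\alpha_ix^i-g^i,\qquad g^i=\sum_p\nu_pf^i(p).$$
The sum runs over the selection times of $i$. By (21), $0\le\nu_p\le2^{-r}\le1.25\,\tau_n/\tau_p$.

From (20) we get $\|g^i\|\le0.2\tau_n$, and so $|\alpha_i|t_i\le1.2\tau_n$. By (10), the rows $\alpha_ix^i$ form a matrix of norm at most $1.2\sqrt\rho\,\tau_n$.

Let $F_k$ collect the leakages at the selections of stage $k$. Apply Lemma 3 with $n_0$ and $n_1$ the first and last times of that stage. Only $D_1=Z(n_0)-Z(n_1)$ occurs, so the induction hypothesis yields
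$$\|F_k\|\le9\delta\Lambda\sqrt\rho\,q_k+2\omega .$$
In stage $k$ we have $\nu_p\le2\tau_n/q_k$. Hence the matrix with rows $g^i$ has norm at most
$$\sum_k\frac{2\tau_n}{q_k}\|F_k\|\le\tau_n\big(36\,\delta\Lambda\Lambda_R\sqrt\rho+12\omega\big)\le0.48\sqrt\rho\,\tau_n .$$
This proves (18).

There are at most $2\Lambda_R$ stages, each with at most $K$ selections. The bound on the number of iterations follows. □

**Remark 8.** Let $\|E\|^{(K)}\le\varepsilon_A\|A\|^{(K)}$, where $\|\cdot\|^{(K)}$ is the largest norm of a $K$-column submatrix. Then
$$\omega\le\|V\|+\varepsilon_A\|A\|^{(K)}\sqrt\rho\,Rt_0.$$
So Theorems 6 and 7 allow $\varepsilon_A$ of order $1/(\sqrt\rho R)$, while condition (22) of [4] requires $\varepsilon_A=O(1/K)$. We have not optimized $c$. When $\kappa=K$, the constant in the RIC bound of [4] is better than ours.

## 4. The Counterexamples

In this section $E=0$, $V=0$, $N=K+1$, and $\Gamma=\{1,\dots,K\}$. The number $\delta<1$ is now a prescribed bound. We specify a symmetric matrix $H$ with zero diagonal and $\|H\|\le\delta$, and take $\hat A=(I+H)^{1/2}$. Its columns have unit norm and $\hat\delta_{K+1}\le\delta$.

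Both main examples use the following Hilbert-type matrix. Let
$$\ell(n)=\sum_{r\le n,\ r\text{ odd}}\frac1r=\tfrac12\ln n+O(1),\qquad \ell(0)=0.$$
For an integer $M\ge2$ and $s>0$, define the symmetric $M\times M$ matrix $B$ by
$$B_{gg}=0,\qquad B_{gg'}=\frac s{\ell(M)}\cdot\frac{\sin(\pi(g-g')/2)}{g-g'}\quad(g\ne g').\tag{22}$$
The second factor gives the Fourier coefficients of $\frac\pi2\operatorname{sgn}\cos\vartheta$. Therefore
$$\|B\|\le\frac{\pi s}{2\ell(M)} .\tag{23}$$
Write $B=U+U'$ with $U$ strictly upper triangular. All absolute row sums of $U$ and $U'$ are at most $s$.

Put $b=\lfloor(K-1)/M\rfloor$ and $k=Mb$. We divide $\Gamma$ into $M$ groups of $b$ *strong* indices, and $K-k\ge1$ *weak* indices.

- On the strong indices, $H=B\otimes\Pi$, where $\Pi$ is the $b\times b$ matrix with all entries $1/b$.
- The rows and columns of $H$ at weak indices are zero. The weak rows of $X$ are unit vectors, orthogonal to all other rows.
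- The entries of $H$ between index $K+1$ and the strong indices form a vector $h$, chosen later with $\|h\|\le\delta-\|B\|$.

As long as $K+1$ has not been selected, the leakage into a strong row $i$ of group $g$ is $\sum_{g'}B_{gg'}\bar z_{g'}$, where $\bar z_{g'}$ is the mean error of group $g'$. Also,
$$\|f^i(n)\|\le\delta b^{-1/2}\|Z(n)\| .\tag{24}$$

**Theorem 9.** *There is an absolute constant $C$ with the following property. Let $R\ge1$, $1+K^{-1/2}\le\rho\le K$, and $C/\sqrt\kappa\le\delta<1$. Then there exist $\hat A$ with unit-norm columns and $\hat\delta_{K+1}\le\delta$, and $X\in\mathcal X(K,R,\rho)$, such that GBCD with $\beta=1$ and no perturbations fails for every $0\le\lambda<t_0$.*

*Proof.* First suppose that $\delta\sqrt\rho>1$. Here a one-step example suffices. Let $H$ vanish on $\Gamma\times\Gamma$, and let $H_{K+1,i}=\delta/\sqrt K$ for $i\in\Gamma$. Choose unit rows $x^i$ with pairwise inner products $(\rho-1)/(K-1)$. Their Gram matrix has norm $\rho$. Then
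$$d_{K+1}(0)=\delta\sqrt\rho-\lambda>1-\lambda=d_i(0)\qquad(i\in\Gamma),$$
so the first selection is wrong.

From now on, $\delta\sqrt\rho\le1$. The hypothesis gives
$$\delta\sqrt K\ge C,\qquad\delta\sqrt\rho\,R\ge C,\qquad\delta^2\sqrt\rho\,R\Lambda\ge C^2-1 .\tag{25}$$
In particular, $K\ge C^2$ and $R\ge C$.

Take $M=2\lfloor K^{1/4}/2\rfloor$ and $s=\min\{c,\delta\ell(M)/4\}$. Then $\|B\|\le\delta/2$ by (23). If $C$ is large enough, we have
$$k\ge\frac K2,\qquad b-1\ge\sqrt K,\qquad\frac6{\sqrt b}<\frac cM,\qquad\ell(M/2)\ge\frac34\ell(M),\qquad\ell(M)\ge\frac\Lambda{20}.$$
Enlarging $C$ if necessary, (25) also gives
$$\delta\sqrt k>32,\qquad sR\ge\delta s\sqrt\rho\,R\ge200.\tag{26}$$

*The signal.* Choose signs $\sigma_g=\pm1$ with $\sigma_{g+2}=-\sigma_g$. By (22),
$$(U\sigma)_g=s\,\frac{\ell(M-g)}{\ell(M)}\,\sigma_{g+1}.\tag{27}$$
Fix a unit row vector $v$. For each group $g$, let $y_{g,1},\dots,y_{g,b}$ be the unit vertices of a regular simplex centered at zero. Place these simplices in mutually orthogonal subspaces, all orthogonal to $v$. With $\alpha=\rho/K$, define the strong rows by
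$$x^{g,l}=t_g\big(\sqrt{1-\alpha}\,y_{g,l}+\sqrt\alpha\,\sigma_gv\big),\qquad t_g=R(1-cg/M).$$
After normalization, their Gram matrix is
$$(1-\alpha)\frac b{b-1}\,I\otimes(I-\Pi)+\alpha b\,\sigma\sigma'\otimes\Pi .$$
The two terms have orthogonal ranges, and each has norm at most $\rho$. Thus $X\in\mathcal X(K,R,\rho)$ and $t_0=1$.

Let $h$ equal $\delta\sigma_{g+1}/(2\sqrt k)$ on each group $g\le M/2$, and zero elsewhere. Then $\|h\|\le\delta/2$.

*The order of selection.* If $K+1$ is selected before any weak index, we are done. Suppose that the selections so far are distinct strong indices. Lemma 4 gives $\|Z(n)\|\le(1+\sqrt2)\sqrt\rho\,R$. By (24), every strong leakage has norm at most $\varphi=3R/\sqrt b$, and $2\varphi<cR/M$.

An unselected row of group $g$ has step within $\varphi$ of $t_g-\lambda$, and this step exceeds $R/2$. A selected row has step at most $2\varphi$ by (9). A weak row has step $1-\lambda$. Consequently, we may assume that the first $k$ iterations select each strong row once, in the order of the groups.

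*The error after one pass.* The mean error of an untouched group is $w_gv$, where $w_g=t_g\sqrt\alpha\,\sigma_g$. We claim that the mean error of a completed group is also a multiple of $v$, say $z_gv$.

Suppose this holds for the groups before $g$. Since $B_{gg}=0$, all rows of group $g$ receive the same leakage $(Uw+U'z)_gv$ when they are selected. As $y_{g,l}\perp v$, they also have the same shrinkage factor $\theta_g$, and $1-\theta_g\le2/R\le cs$ by (26). The simplex components cancel in the mean, which proves the claim. With $\Theta=\operatorname{diag}(\theta_g)$, we obtain
$$z=(I-\Theta)w-\Theta(Uw+U'z).\tag{28}$$

Put $w_0=R\sqrt\alpha$. Then $\|w\|_\infty\le w_0$ and $\|w-w_0\sigma\|_\infty\le cw_0$. Equation (28) gives $\|z\|_\infty\le(1+c)sw_0+s\|z\|_\infty$, so $\|z\|_\infty\le2sw_0$. It also gives
$$z+w_0U\sigma=(I-\Theta)(w+Uw)-U(w-w_0\sigma)-\Theta U'z .$$
The right side has maximum norm at most $5csw_0$. By (27),
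$$-\sigma_{g+1}z_g\ge sw_0/2\qquad(g\le M/2).$$

*The next selection.* It follows that
$$\|f^{K+1}(k)\|\ge\frac\delta{2\sqrt k}\cdot\frac k2\cdot\frac{sw_0}2=\frac{\delta\sqrt k\,sw_0}8>\max\{4sw_0,4\}.$$
The last inequality uses (26) and $\sqrt k\,w_0\ge\sqrt{\rho/2}\,R$. Since $\lambda<1$, we get $d_{K+1}(k)>\max\{3sw_0,3\}$.

By (9), a strong row of group $g$ has step at most $|(U(z-w))_g|\le2sw_0$. A weak row has step at most 1. So GBCD selects $K+1$ before any weak index. □

The second example has exactly orthogonal rows and applies to every fixed step size in $(0,1]$.

**Theorem 10.** *Fix $R>1$, $0<\beta\le1$, and $1/R<\delta<1$. For every sufficiently large $K$, there exist $\hat A$ with unit-norm columns and $\hat\delta_{K+1}\le\delta$, and $X\in\mathcal X(K,R,1)$, such that GBCD with step size $\beta$ and no perturbations fails for all sufficiently small $\lambda\ge0$.*

*Proof.* Choose $t\in(1/\delta,R)$ such that $(1-\beta)^rt\ne1$ for all $r\ge1$. Let $J\ge1$ be the least integer with $(1-\beta)^Jt<1$. Define
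$$Q=(I+\beta U')^{-1}\big((1-\beta)I-\beta U\big).$$

We first show that $\|Q^J\|$ can be made at least nearly 1 while $\|B\|$ is small. Let $y\in\mathbb C^M$ have entries $y_g=\mathrm i^g/\sqrt M$. By (22),
$$(Uy)_g=\mathrm is\,\frac{\ell(M-g)}{\ell(M)}\,y_g,\qquad(U'y)_g=-\mathrm is\,\frac{\ell(g-1)}{\ell(M)}\,y_g .$$
Fix $s$ and let $M\to\infty$. Then $\|B\|\to0$, $\|Uy-\mathrm isy\|\to0$, and $\|U'y+\mathrm isy\|\to0$. The symmetric part of $I+\beta U'$ is $I+\beta B/2$, so eventually $\|(I+\beta U')^{-1}\|\le2$. Also $\|U\|\le s$. Hence $\|Q\|$ stays bounded and
$$\|Q^Jy-\mu^Jy\|\to0,\qquad\mu=\frac{1-\beta-\mathrm i\beta s}{1-\mathrm i\beta s}.$$
Since $|\mu|\to1$ as $s\to\infty$, we can fix $s$ and then $M$ so that
$$(\delta-\|B\|)\,t\,\|Q^J\|>1.\tag{29}$$

Choose $R\ge t_1>\dots>t_M=t$ with $(1-\beta)t_1<t$ and $(1-\beta)^Jt_1<1$. Let the strong block of $X$ be $D=\operatorname{diag}(t_g)\otimes I_b$, with the weak rows in additional coordinates.

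Take $\lambda=0$. Each iteration multiplies the residual by the contraction $I-\beta a_ia_i'$. As long as $K+1$ has not been selected, $\|Z(n)\|\le R\sqrt{(1+\delta)/(1-\delta)}$. By (24), strong leakages are $O(b^{-1/2})$ as $K\to\infty$, uniformly in $h$. By (7), a row of group $g$ that has been selected $r\le J$ times therefore satisfies
$$d_i/\beta=(1-\beta)^rt_g+O(b^{-1/2}).$$

For $r<J$, the leading terms exceed 1 and decrease strictly in the lexicographic order of $(r,g)$. For $r=J$, they are less than 1. Weak rows have $d_i/\beta=1$. Thus, for large $K$, GBCD either selects $K+1$ early or makes $J$ passes through the groups in order.

After these passes, the strong block of the error is $\tilde Q^JD$, where $\tilde Q$ is defined like $Q$ with $U\otimes\Pi$ in place of $U$. It depends neither on $h$ nor on the order within the groups. On vectors that are constant on each group, $\tilde Q$ acts as $Q$. Hence $\|\tilde Q^JD\|\ge t\|Q^J\|$.

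Let $h$ be a leading left singular vector of $\tilde Q^JD$, scaled to have norm $\delta-\|B\|$. By (29), $d_{K+1}>\beta$ after the $J$ passes, while all other steps are at most $\beta$. So GBCD fails.

Only finitely many selection sequences are involved, the comparisons used are strict, and the iterates along a fixed sequence are continuous in $\lambda$. The conclusion therefore persists for small $\lambda>0$. □

**Remark 11.** Take orthogonal rows and $\beta=1$. If $\hat\delta_{K+1}\le1/(R+1)$, Theorem 5(b) applies for every $K$, provided that $(\lambda+5\omega)/t_0$ is below a positive number depending only on $R$. Indeed, at $\delta=1/(R+1)$,
$$R\delta\sqrt{1+\delta}=(1-\delta)\sqrt{1+\delta}<1-\delta^2.$$
Together with Theorem 10, this places the best $K$-independent bound in the interval $[1/(R+1),\,1/R]$. For equal row norms, Theorem 5(b) allows $\hat\delta_{K+1}\le0.55$ when $\lambda+5\omega\le t_0/100$.

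Theorem 10 also shows that the dependence on $K$ cannot simply be removed from (17).

**Remark 12.** The dependence on $R$ is caused by the greedy iteration. By [10, Corollary 3.3], $X$ is the unique solution of the noiseless $\ell_{2,1}$ minimization problem if $\|S'\hat A_\Gamma^\dagger a_j\|<1$ for all $j\notin\Gamma$. This holds whenever $\delta\sqrt\rho<1-\delta$, whatever the dynamic range.

## 5. Conclusion

For unit-norm columns, and for regularization and perturbation small relative to $t_0$, full-step GBCD has an RIC threshold of order $\kappa^{-1/2}$ on $\mathcal X(K,R,\rho)$ whenever $1+K^{-1/2}\le\rho\le K$. Weak correlation thus helps only when the dynamic range is moderate. With the half step, a bound that is logarithmic in both $K$ and $R$ suffices for bounded $\rho$.

We have not shown that (17) is sharp, or that the logarithm in $\kappa$ is sharp for $\rho<1+K^{-1/2}$. Our results also assume the restricted isometry property, so they do not cover finely gridded steering matrices such as the one in the experiments of [4].
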